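\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Online-to-Batch without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a differentially private online-to-batch conversion for convex Lipschitz losses that need not be smooth. It makes one pass over $T$ examples, evaluates one subgradient per example, and turns an $O(\sqrt T)$ regret bound into the optimal rate $\tilde O(1/\sqrt T+\sqrt d/\epsilon T)$. The best earlier algorithms for non-smooth losses need about $T^{4/3}$ subgradients in the worst case over the dimension $d$. For Lipschitz losses on Euclidean space, our method runs in time $O(dT)$, and a variant with $O(T\log^3T)$ subgradients attains the minimax rate up to a constant factor.
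\end{abstract}

\section{Introduction}

Stochastic convex optimization (SCO) asks for an approximate solution of
\[
\min_{x\in W}\ \L(x)=\E_{z\sim P_z}[\ell(x,z)],
\]
given an i.i.d.\ dataset $Z=(z_1,\dots,z_T)$ from an unknown distribution $P_z$. The domain $W\subset\R^d$ is convex, and $\ell$ is convex and Lipschitz in $x$. An output $\hat x$ is judged by its gap $\L(\hat x)-\L(x^*)$, where $x^*$ is a minimizer. If $\hat x$ must be $(\epsilon,\delta)$-differentially private, the optimal gap in the Euclidean setting is of order $1/\sqrt T+\sqrt{d\log(1/\delta)}/\epsilon T$ \cite{BST,BFTT}.

Without privacy, the optimal rate is reached in one pass by an online-to-batch conversion. Zhang, Tran and Cutkosky \cite{ZTC} found a private conversion for $H$-smooth losses. With Lipschitz constant $G$, diameter $D$ and R\'enyi privacy parameter $\rho$, their main theorem gives the gap
\begin{equation}\label{eq:ztc}
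O\left(\frac{D(G+D\sigma_H)}{\sqrt T}+\frac{\sqrt d\,D(G+DH)\log T}{\rho T}\right),
\end{equation}
where $\sigma_H\le 2H$ measures the variance of gradient differences. They identify the dependence on $H$ as the limitation of their method. Other single-pass methods for general convex losses also need smoothness to reach the optimal rate. Feldman, Koren and Talwar \cite{FKT} allow $H$ to grow like $\sqrt T$, and Choquette-Choo, Ganesh and Thakurta \cite{CGT} obtain large batches when $H=O(G/D)$.

Whether non-smooth losses admit the optimal private rate with a linear number of subgradients is a well-known open problem \cite{BFGT,AFKT,KLL,resque}. Ignoring logarithms and privacy parameters, the best bounds we know of are
\[
\min\Big\{T^{3/2},\frac{T^2}{\sqrt d}\Big\},\qquad
\min\Big\{T^{5/4}d^{1/8},\frac{T^{3/2}}{d^{1/8}}\Big\},\qquad
\min\Big\{T,\frac{T^2}d\Big\}+\min\big\{(Td)^{2/3},T^{4/3}\big\},
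\]
due to Asi et al.\ \cite{AFKT}, Kulkarni et al.\ \cite{KLL} and Carmon et al.\ \cite{resque} respectively. Their minimum is superlinear whenever $\sqrt T\ll d\ll T^2$, and it is $T^{4/3}$ for $T\le d\le T^{4/3}$. Menart and Nikolov \cite{MN} proved that the exponent $4/3$ cannot be improved at $d=T^{4/3}$ by methods that see each minibatch of gradients only through a separately privatized message.

We remove smoothness from the conversion, which settles this problem up to logarithmic factors in every dimension. With exactly $T$ subgradients, all evaluated inside $W$, we obtain the gap
\begin{equation}\label{eq:ours}
O\left(\frac{GD}{\sqrt T}+\frac{GD\sqrt d\,\log^{3/2}T}{\rho T}\right).
\end{equation}
As in \cite{ZTC}, the theorem accepts a general regret bound and a general norm, and privacy does not rely on convexity of the losses (Section~\ref{sec:otb}). The algorithm keeps an exact gradient sum as hidden state, so the lower bound of \cite{MN} does not apply to it. For Lipschitz losses on Euclidean space, every step has a closed form (Section~\ref{sec:euclid}), and $O(T\log^3T)$ subgradients suffice to delete the logarithm from \eqref{eq:ours} (Section~\ref{sec:multi}). Section~\ref{sec:sc} treats strongly convex objectives.

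From \cite{ZTC} we keep the pairing of anytime averaging \cite{anytime} with tree aggregation \cite{DNPR,CSS}. We do not use gradient differences. The new step is to draw the tree noise from a distribution tilted by the potential function of the online learner. The tilt has the form of an exponential mechanism \cite{MT}, applied to the generalized Gaussian noise of \cite{BGN}. Its analysis borrows two ideas from statistical physics: the alternation of volume-preserving steps and resampling in hybrid Monte Carlo \cite{HMC}, and Jarzynski's exponential identity for work \cite{Jar}.

\subsection{Preliminaries}

\paragraph{Problem setup}
Let $\|\cdot\|$ be a norm on $\R^d$ with dual $\|\cdot\|_*$. We write $|K|$ for the volume of a set $K$.

\begin{assumption}\label{as:norm}
$\frac12\|\cdot\|^2$ is $(1/\kappa)$-strongly convex with respect to $\|\cdot\|$.
\end{assumption}
\begin{assumption}\label{as:dom}
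$W$ is compact and convex, with diameter at most $D$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $\ell(\cdot,z)$ is convex on $W$. An oracle returns a subgradient $\nabla\ell(x,z)$, measurable in $(x,z)$, that lies in $B=\{g:\|g\|_*\le G\}$.
\end{assumption}

These are the first three of the six assumptions in \cite{ZTC}, with $\kappa=2/\lambda\ge1$ in their notation. After translating $W$ and restricting to its span, we may suppose that it contains $0$ and has nonempty interior. The conjugate of a $(1/\beta)$-strongly convex function is $\beta$-smooth in the dual norm. In particular, $\frac12\|\cdot\|_*^2$ is $\kappa$-smooth.

\paragraph{Differential Privacy}
Two datasets are neighbors if they differ in one entry. The R\'enyi divergence of order $\alpha>1$ is $D_\alpha(p\|p')=\frac1{\alpha-1}\ln\int p^\alpha (p')^{1-\alpha}$.

\begin{definition}[\cite{Mir,BS}]
An algorithm is \emph{$\rho$-private} if it is $(\alpha,\alpha\rho^2/2)$-RDP for every $\alpha>1$. That is, its output laws $p,p'$ on neighboring datasets always satisfy $D_\alpha(p\|p')\le\alpha\rho^2/2$.
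\end{definition}

This implies $(\rho^2/2+\rho\sqrt{2\ln(1/\delta)},\delta)$-DP \cite{BS}. For $\epsilon\le1$ one therefore takes $\rho\asymp\epsilon/\sqrt{\ln(1/\delta)}$. We use adaptive composition \cite{Mir} in the following form. Fix two datasets. If the two conditional laws of the $i$-th output have divergence at most $\epsilon_i$ for every value of the earlier outputs, then the joint laws have divergence at most $\sum_i\epsilon_i$.

\section{Differentially Private Online-to-Batch}\label{sec:otb}

An online learner predicts $w_t$, receives a vector $g_t$, and incurs $\reg_T(u)=\sum_{t=1}^T\ip{g_t}{w_t-u}$. Regret controls the gap through the anytime conversion. The proofs of the statements on convergence in this section are in Appendix~\ref{app:conv}.

\begin{lemma}[Cutkosky \cite{anytime}]\label{lem:anytime}
Let $F$ be convex, let $x_t=(tx_{t-1}+w_t)/(t+1)$, and let $\bar g_t\in\partial F(x_t)$. Then for every $u$,
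\[
(T+1)(F(x_T)-F(u))\le F(x_0)-F(u)+\sum_{t=1}^T\ip{\bar g_t}{w_t-u}.
\]
\end{lemma}

Our conversion takes the learner together with a potential that certifies its regret.

\begin{definition}\label{def:pot}
A \emph{potential-based learner with regret bound $R:W\to\R$} consists of convex functions $\Phi_0,\dots,\Phi_T:\R^d\to\R$ and Borel maps $\omega_1,\dots,\omega_T:\R^d\to W$ such that, for all $q\in\R^d$, $g\in B$ and $u\in W$,
\[
\text{(i) }\ip g{\omega_t(q)}\le\Phi_{t-1}(q)-\Phi_t(q-g),\qquad
\text{(ii) }\Phi_T(q)\ge\ip qu-R(u),\qquad
\text{(iii) }\Phi_0(q)\le D\|q\|_*.
\]
\end{definition}

Without privacy, such a learner plays $w_t=\omega_t(-\sum_{s<t}g_s)$, and telescoping gives $\reg_T(u)\le R(u)$. The basic example is follow-the-regularized-leader (FTRL):
\begin{equation}\label{eq:ftrl}
\Phi_t(q)=\max_{w\in W}\Big\{\ip qw-\frac{\|w\|^2}{2\eta}\Big\}-\frac{\kappa\eta G^2t}2,\qquad
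\omega_t=\nabla\Phi_0,\qquad R(u)=\frac{\|u\|^2}{2\eta}+\frac{\kappa\eta G^2T}2.
\end{equation}
Here (i) holds because $\Phi_0$ is $\kappa\eta$-smooth, and (ii) and (iii) are immediate. The usual minimax recursion \cite{RSS,MO} shows that the definition captures every worst-case regret bound.

\begin{proposition}\label{prop:univ}
Suppose some online learner on $W$ guarantees $\reg_T(u)\le R(u)<\infty$ for all $u\in W$ and all $g_1,\dots,g_T\in B$, in expectation if it is randomized. Then there is a potential-based learner with regret bound $R$.
\end{proposition}

Tree aggregation hides the gradient sum behind $L\approx\log_2T$ noise vectors $\xi^0,\dots,\xi^{L-1}$, where $\xi^j$ is replaced every $2^j$ rounds. Because noise is reused, later gradients are correlated with it. Bounding this correlation in the worst case gives only the rate $\tilde O(d^{1/4}/\sqrt{\rho T})$ \cite{DPFTRL}. We control the correlation by changing how the noise is drawn.

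Let $\nu$ be the probability density proportional to $\exp(-\|\xi\|_*^2/2\sigma^2)$. By rescaling, $\E_\nu\exp(s\|\xi\|_*^2/2\sigma^2)=(1-s)^{-d/2}$ for $s<1$. Hence
\begin{equation}\label{eq:nu}
\E_\nu\|\xi\|_*^2=d\sigma^2,\qquad \E_\nu\exp(\|\xi\|_*^2/4\sigma^2)=2^{d/2}.
\end{equation}
Algorithm~\ref{alg} tilts $\nu$ by the potential at a temperature $\theta$. The tilted density is normalizable because a convex function is bounded below by an affine one. Sampling from it requires no oracle calls.

\begin{algorithm}[ht]
\caption{Private Online-to-Batch with Tilted Tree Noise}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} learner $(\Phi_t,\omega_t)$, dataset $Z$, number of levels $L$, parameters $\sigma,\theta>0$.
\State Draw $x_0$ uniformly from $W$ and $S_0$ uniformly from $B$, independently. Set $\xi^0=\dots=\xi^{L-1}=0$.
\For{$t=1,\dots,T$}
\State Let $k_t$ be the largest $k\le L-1$ such that $2^k$ divides $t-1$. (So $k_1=L-1$.)
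\State Holding the other levels fixed, redraw $(\xi^0,\dots,\xi^{k_t})$ from the density proportional to
\[
\exp\Big(-\frac1\theta\,\Phi_{t-1}\Big(S_{t-1}+\sum_{j=0}^{L-1}\xi^j\Big)\Big)\prod_{j=0}^{k_t}\nu(\xi^j).
\]
\State Set $q_t=S_{t-1}+\sum_{j=0}^{L-1}\xi^j$, \ $w_t=\omega_t(q_t)$, \ and $x_t=(tx_{t-1}+w_t)/(t+1)$.
\State Set $g_t=\nabla\ell(x_t,z_t)$ and $S_t=S_{t-1}-g_t$.
\EndFor
\State \textbf{Return} $x_T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Convergence}
Put $X_t=(t+1)x_t$. In each round, $X$ is translated by a function of $(S,\xi)$, and then $S$ is translated by a function of $X$. Both maps preserve volume, however discontinuous the gradient may be. The redraw preserves the measure with density $e^{-\Phi(S+\sum_j\xi^j)/\theta}\prod_j\nu(\xi^j)$. These facts give the following inequality, which takes the place of smoothness.

Let $\Xi$ denote a sum of $L$ independent draws from $\nu$, and define
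\[
A_t=\sum_{s=1}^t\big[\Phi_{s-1}(q_s)-\Phi_s(q_s-g_s)\big],\qquad M=\sup_{S\in B}\E\,\Phi_0(S+\Xi).
\]

\begin{lemma}\label{lem:key}
Run Algorithm~\ref{alg} with any $L\ge1$, any convex $\Phi_t:\R^d\to\R$ with $M<\infty$, and any Borel $\omega_t:\R^d\to\R^d$. Let $x_0$ be uniform on a convex body $K$, and let $g_t=h_t(x_t)$ for arbitrary fixed Borel maps $h_t:\R^d\to\R^d$. Then for every Borel $f\ge0$,
\[
\E\big[e^{A_T/\theta}f(X_T,S_T)\big]\le\frac{e^{M/\theta}}{|K|\,|B|}\iint f(X,S)\,\E\big[e^{-\Phi_T(S+\Xi)/\theta}\big]\,dX\,dS.
\]
\end{lemma}

The pair $(X,S)$ starts in $W\times B$ and ends in $(T+1)(W\times B)$. The ratio of these volumes is $(T+1)^{2d}$. As a result, all correlation between gradients and noise costs only $2\theta d\ln(T+1)$ in regret.

\begin{lemma}\label{lem:regret}
Run Algorithm~\ref{alg} with a potential-based learner and $L=\lceil\log_2(T+1)\rceil$. For every dataset and every $u\in W$,
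\[
\E\,\reg_T(u)\le\theta\ln\E\,e^{\reg_T(u)/\theta}\le R(u)+M+G\|u\|+2\theta dL+\frac{L\sigma^2\|u\|^2}\theta.
\]
\end{lemma}

\paragraph{Privacy}
The law of the noise now depends on the data through $S_{t-1}$. In suitable coordinates, however, each redraw is a noisy release of one dyadic gradient sum, reweighted by a log-concave function that does not involve the data. We show in Appendix~\ref{app:rdp} that this reweighting preserves the usual R\'enyi bound.

\begin{theorem}\label{thm:priv}
Suppose Assumption~\ref{as:norm} holds, the $\Phi_t$ are convex, and the oracle returns vectors in $B$. Set
\begin{equation}\label{eq:sigma}
L=\lceil\log_2(T+1)\rceil,\qquad\sigma=2G\sqrt{\kappa L}/\rho.
\end{equation}
Then the sequence $(x_0,\dots,x_T)$ is $\rho$-private, for any $\theta>0$, any Borel maps $\omega_t$, and any data-independent law of $x_0$.
\end{theorem}

\paragraph{Main Result.}
Choosing $\theta$ to balance the terms of Lemma~\ref{lem:regret} gives the conversion.

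\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:norm}--\ref{as:lip} hold. Run Algorithm~\ref{alg} with a potential-based learner with regret bound $R$, with $L,\sigma$ as in \eqref{eq:sigma}, and with $\theta=\sigma D/\sqrt d$. The algorithm is $\rho$-private, evaluates one subgradient per example at a point of $W$, and satisfies
\[
\E[\L(x_T)-\L(x^*)]\le\frac{R(x^*)+3GD}T+\frac{8GD\sqrt{\kappa d}\,L^{3/2}}{\rho T}.
\]
With probability at least $1-\delta$, the gap exceeds this bound by at most $GD\sqrt{2\ln(2/\delta)/T}+\theta\ln(2/\delta)/T$.
\end{theorem}

\begin{remark}
FTRL with $\eta=D/(G\sqrt{\kappa T})$ has $R(x^*)\le GD\sqrt{\kappa T}$. For the Euclidean norm $\kappa=1$, which gives \eqref{eq:ours}. In particular, one pass attains the non-private rate $O(GD/\sqrt T)$ whenever $d\le\rho^2T/L^3$. The theorem also covers the $p$-norm for $1<p\le2$, with $\kappa=1/(p-1)$. For the $1$-norm and $d\ge3$, take $p=1+1/\ln d$. Then $\kappa=\ln d$, and $G$ grows by a factor of at most $e$.
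\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:priv}, and each $x_t$ is an average of points of $W$. By (iii) and \eqref{eq:nu}, $M\le GD+DL\sigma\sqrt d$. Lemma~\ref{lem:regret} therefore gives
\begin{equation}\label{eq:mgf}
\E\,\reg_T(x^*)\le\theta\ln\E\,e^{\reg_T(x^*)/\theta}\le R(x^*)+2GD+4DL\sigma\sqrt d.
\end{equation}
The vector $\bar g_t=\E_z\nabla\ell(x_t,z)$ is a subgradient of $\L$ at $x_t$. By Lemma~\ref{lem:anytime},
\[
(T+1)(\L(x_T)-\L(x^*))\le GD+\reg_T(x^*)+\sum_{t=1}^T\ip{\bar g_t-g_t}{w_t-x^*}.
\]
The points $w_t,x_t$ are chosen before $z_t$ is read, so the last sum is a martingale. Taking expectations and substituting $\sigma$ proves the first bound. Each martingale increment lies in a predictable interval of length $2GD$. The second bound follows from the Azuma--Hoeffding inequality and from Markov's inequality applied to \eqref{eq:mgf}, each with failure probability $\delta/2$.
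\end{proof}

\section{The Euclidean Case}\label{sec:euclid}

For a general potential, the redraw is a log-concave sampling problem. For a quadratic potential it is an explicit Gaussian. The iterates may then leave $W$, so in this section and the next we assume the following.

\begin{assumption}\label{as:euc}
The norm is Euclidean, and Assumption~\ref{as:lip} holds on all of $\R^d$.
\end{assumption}

We use
\begin{equation}\label{eq:quad}
\Phi_t(q)=\tfrac\eta2\|q\|^2,\qquad\omega_t(q)=\eta q,\qquad\theta=\eta L\sigma^2.
\end{equation}
To redraw levels $0,\dots,k$, let $c=S_{t-1}+\sum_{j>k}\xi^j$. Draw independent $\gamma_0,\dots,\gamma_k\sim\N(0,\sigma^2I)$ and $\gamma\sim\N(0,L\sigma^2I)$, and set
\begin{equation}\label{eq:closed}
\xi^j=\gamma_j-\frac1{L+k+1}\Big(c+\gamma+\sum_{i=0}^k\gamma_i\Big),\qquad j=0,\dots,k.
\end{equation}
By Gaussian regression, this is the law of $(\gamma_j)_j$ conditioned on $c+\gamma+\sum_i\gamma_i=0$. Its density is proportional to $\exp(-\|c+\sum_{j\le k}\xi^j\|^2/2L\sigma^2)\prod_{j\le k}\nu(\xi^j)$, as required.

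The next lemma is proved in Appendix~\ref{app:euclid}. It allows extra noise $\zeta_t$, which Section~\ref{sec:multi} will use.

\begin{lemma}\label{lem:euclid}
Let $f_1,\dots,f_N$ be i.i.d.\ convex $G$-Lipschitz functions on $\R^d$ with mean $F$. Let $\zeta_1,\dots,\zeta_N$ be centered Gaussian vectors, possibly zero, independent of each other and of the $f_t$. Suppose $1\le L\le\Lambda:=\lceil\log_2(N+1)\rceil$, and put
\[
\Gamma^2=NG^2+\sum_{t=1}^N\E\|\zeta_t\|^2+dL\Lambda\sigma^2.
\]
Run Algorithm~\ref{alg} for $N$ rounds with \eqref{eq:quad}, with $g_t=\nabla f_t(x_t)+\zeta_t$, and with $x_0$ uniform on the ball of radius $\eta\Gamma$ about $0$. Then for every $u\in\R^d$,
\[
(N+1)\,\E[F(x_N)-F(u)]\le\frac{2\|u\|^2}\eta+6\eta\Gamma^2.
\]
\end{lemma}

\begin{theorem}\label{thm:euclid}
Under Assumptions~\ref{as:dom} and~\ref{as:euc}, there is a single-pass $\rho$-private algorithm whose output $\hat x\in W$ satisfies
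\[
\E[\L(\hat x)-\L(x^*)]\le16GD\Big(\frac1{\sqrt T}+\frac{2\sqrt d\,L^{3/2}}{\rho T}\Big),\qquad L=\lceil\log_2(T+1)\rceil.
\]
It uses $T$ subgradients, $T+1$ projections onto $W$, and $O(dT)$ arithmetic operations and scalar random draws.
\end{theorem}

\begin{proof}
The loss $\tilde\ell(x,z)=\ell(x,z)+G\operatorname{dist}(x,W)$ is convex and $2G$-Lipschitz. One subgradient of it costs one oracle call and one projection. Its mean $\tilde\L$ equals $\L$ on $W$, and $\L(\Pi_Wx)\le\tilde\L(x)$ for all $x$.

Apply Lemma~\ref{lem:euclid} to $f_t=\tilde\ell(\cdot,z_t)$ with Lipschitz constant $2G$, $N=T$, $\zeta_t=0$, $\sigma=4G\sqrt L/\rho$ and $\eta=D/\Gamma$. Return $\hat x=\Pi_Wx_T$. The expected gap is at most $8D\Gamma/T$, and $\Gamma\le2G(\sqrt T+2\sqrt dL^{3/2}/\rho)$. Privacy follows from Theorem~\ref{thm:priv}. If we maintain $S+\sum_j\xi^j$, round $t$ costs $O(d(k_t+1))$ by \eqref{eq:closed}, and $\sum_t(k_t+1)\le2T+L$.
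\end{proof}

\section{The Multi-pass Case}\label{sec:multi}

The factor $L^{3/2}$ disappears if examples may be reused. We make $P$ passes, sampling with replacement, and add independent Gaussian noise to $S$ at the end of each pass. The tree then has to hide a gradient only until its pass ends. This reduces the tree's contribution to the error by a factor $\sqrt P$, so $P\asymp L^3$ is enough. Write
\[
r_n^2=\frac1n+\frac d{\rho^2n^2}.
\]
Appendix~\ref{app:multi} proves the following guarantee for empirical risk.

\begin{lemma}\label{lem:erm}
Let $n\ge2$ be a power of two. Let $F$ be the average of $n$ convex $G$-Lipschitz functions on Euclidean $\R^d$, and let $u$ minimize $F$. Given $y\in\R^d$ and $a>0$, a $\rho$-private algorithm with $O(n\log^3n)$ subgradients and $O(dn\log^3n)$ further operations returns $y'$ with
\[
\E[F(y')-F(u)]\le a\|u-y\|^2+O(G^2r_n^2/a).
\]
\end{lemma}

We pass to population risk by iterative localization \cite{FKT}, as in \cite{AFKT,KLL}.

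\begin{theorem}\label{thm:multi}
Under Assumptions~\ref{as:dom} and~\ref{as:euc}, there is a $\rho$-private algorithm whose output $\hat x\in W$ satisfies
\[
\E[\L(\hat x)-\L(x^*)]=O\Big(\frac{GD}{\sqrt T}+\frac{GD\sqrt d}{\rho T}\Big).
\]
It uses $O(T\log^3T)$ subgradients and projections, and $O(dT\log^3T)$ further operations.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:euclid}, replace $\ell$ by $\tilde\ell$ and $G$ by $2G$, and project the final point onto $W$. We may assume $T=2^{m+1}\ge4$. Take disjoint batches of sizes $n_i=T/2^i$ for $i=1,\dots,m$, with empirical losses $\hat\L_i$. Put $\mu_i=8^iGr_T/D$, $y_0=0$ and $v_0=x^*$.

In phase $i$, let $v_i$ minimize $\hat\L_i+\frac{\mu_i}2\|\cdot-y_{i-1}\|^2$. It lies in the ball $K_i$ of radius $G/\mu_i$ about $y_{i-1}$. Define the convex $G$-Lipschitz function
\[
\psi_i(x)=\begin{cases}\frac{\mu_i}2\|x-y_{i-1}\|^2,&x\in K_i,\\ G\|x-y_{i-1}\|-G^2/2\mu_i,&x\notin K_i.\end{cases}
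\]
Projection onto $K_i$ does not increase $F_i=\hat\L_i+\psi_i$. Hence $v_i$ minimizes $F_i$, and $F_i(x)-F_i(v_i)\ge\frac{\mu_i}2\|x-v_i\|^2$ on $K_i$. Apply Lemma~\ref{lem:erm} to the functions $\ell(\cdot,z)+\psi_i$ of batch $i$, with $y=y_{i-1}$ and $a=\mu_i/16$. Let $y_i$ be the projection of its output onto $K_i$. Multiplying the guarantee by $8$ gives
\begin{equation}\label{eq:loc1}
\frac{\mu_{i+1}}2\E\|y_i-v_i\|^2\le\frac{\mu_i}2\E\|v_i-y_{i-1}\|^2+O(G^2r_{n_i}^2/\mu_i).
\end{equation}

By strong convexity, replacing one example of batch $i$ moves $v_i$ by at most $2G/\mu_in_i$. The standard stability argument \cite{SSSS} then gives $\E[\L(v_i)-\hat\L_i(v_i)]\le2G^2/\mu_in_i$. Comparing $v_i$ with $v_{i-1}$, which is independent of batch $i$, we get
\begin{equation}\label{eq:loc2}
\E\Big[\L(v_i)+\frac{\mu_i}2\|v_i-y_{i-1}\|^2\Big]\le\E\Big[\L(v_{i-1})+\frac{\mu_i}2\|v_{i-1}-y_{i-1}\|^2\Big]+\frac{2G^2}{\mu_in_i}.
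\end{equation}
Let $J_i=\E[\L(v_i)+\frac{\mu_{i+1}}2\|v_i-y_i\|^2]$. Since $r_{n_i}^2\le4^ir_T^2$, inequalities \eqref{eq:loc1} and \eqref{eq:loc2} give $J_i\le J_{i-1}+O(2^{-i}GDr_T)$. Also $J_0\le\L(x^*)+4GDr_T$. By Lipschitzness and Young's inequality, $\E\L(y_m)\le J_m+G^2/2\mu_{m+1}$, and the last term is at most $GDr_T$. Thus $y_m$ has expected gap $O(GDr_T)$.

Each example enters one phase only, so the algorithm is $\rho$-private. The costs of the phases sum geometrically.
\end{proof}

\section{The Strongly Convex Case}\label{sec:sc}

We return to general norms. Lemma~\ref{lem:regret} depends on $\|u\|$ rather than on $D$, so the usual restarting argument applies.

\begin{theorem}
Suppose Assumptions~\ref{as:norm}--\ref{as:lip} hold and $\L$ is $\mu$-strongly convex on $W$. There is a single-pass $\rho$-private algorithm, using at most $T$ subgradients at points of $W$, with
\[
\E[\L(\hat x)-\L(x^*)]=O\left(\frac{\kappa G^2}\mu\Big(\frac1T+\frac{d\log^3(2T)}{\rho^2T^2}\Big)\right).
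\]
\end{theorem}

\begin{proof}
Write $\Delta(x)=\L(x)-\L(x^*)$. On $W$ we have $\frac\mu2\|x-x^*\|^2\le\Delta(x)\le G\|x-x^*\|$, and so $G\|x-x^*\|\le2G^2/\mu$.

Given $y\in W$, move the origin to $y$. Run Algorithm~\ref{alg} on $n$ fresh examples with the learner \eqref{eq:ftrl}, with $L,\sigma$ from \eqref{eq:sigma} for horizon $n$, and with $\theta=\eta L\sigma^2$. Since $\Phi_0(q)\le\frac\eta2\|q\|_*^2$, we have $M\le\eta(G^2+dL^2\sigma^2)$. By Lemmas~\ref{lem:anytime} and~\ref{lem:regret}, the output $y'$ satisfies
\[
n\,\E\Delta(y')\le\frac{4G^2}\mu+\frac{3\|y-x^*\|^2}{2\eta}+\eta\Big(\frac{\kappa nG^2}2+G^2+3dL^2\sigma^2\Big).
\]
With $\eta=24/\mu n$, this becomes
\[
\E\Delta(y')\le\frac{\Delta(y)}8+O\left(\frac{\kappa G^2}\mu\Big(\frac1n+\frac{dL^3}{\rho^2n^2}\Big)\right).
\]
Iterate on disjoint batches of sizes $1,2,4,\dots,2^m$, with $m$ as large as possible, so that $2^m\ge T/4$. The additive error of the batch of size $2^i$ is at most $4^{m-i}$ times that of the last batch, and it is discounted by $8^{-(m-i)}$. The initial gap contributes at most $8^{-m}G^2/\mu$. Summing proves the bound. Privacy follows from Theorem~\ref{thm:priv} and disjointness.
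\end{proof}

\section{Conclusion}

Tilting the tree noise by the learner's potential yields a private online-to-batch conversion for all convex Lipschitz losses. One subgradient per example gives the optimal rate up to logarithms. In Euclidean space, $O(T\log^3T)$ subgradients give it up to a constant.

\textbf{Limitations:} The one-pass privacy term contains $\log^{3/2}T$. It is therefore larger than the one in \eqref{eq:ztc}, by at most $O(\sqrt{\log T})$, when $DH/G$ is below $\sqrt{\log T}$. We do not know whether $O(T)$ subgradients give the minimax rate up to a constant in every dimension. Outside Sections~\ref{sec:euclid} and~\ref{sec:multi}, we assume exact log-concave sampling and count only oracle calls, and the potential in Proposition~\ref{prop:univ} need not be efficiently computable. Finally, $R$ may depend on the comparator but not on the observed gradients, so we do not recover the variance-adaptive bound of \cite{ZTC}.

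\appendix

\section{Proofs for Convergence (Section~\ref{sec:otb})}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:anytime}]
We have $w_t-u=(x_t-u)+t(x_t-x_{t-1})$. Applying the subgradient inequality to each part gives
\[
\ip{\bar g_t}{w_t-u}\ge(t+1)(F(x_t)-F(u))-t(F(x_{t-1})-F(u)).
\]
Sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
Regret is linear in the predictions, so we may replace a randomized learner by its mean. Taking all $g_t=0$ shows that $R\ge0$. Define
\[
\Phi_T(q)=\sup_{u\in W}\{\ip qu-R(u)\},\qquad
\Phi_{t-1}(q)=\min_{w\in W}\max_{g\in B}\{\ip gw+\Phi_t(q-g)\}.
\]
The function $\Phi_T$ is finite, convex and $D$-Lipschitz in $\|\cdot\|_*$. The recursion preserves these properties. For convexity, note that the inner maximum is jointly convex in $(q,w)$. It is also continuous and $W$ is compact, so there is a Borel selection $\omega_t(q)$ of minimizers. Conditions (i) and (ii) hold by construction.

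Now play the given learner against the adversary that answers $w_t$ with a maximizing $g_t$ at $q=-\sum_{s<t}g_s$. Telescoping gives
\[
\Phi_0(0)\le\sum_t\ip{g_t}{w_t}+\Phi_T\Big(-\sum_tg_t\Big)=\sup_{u\in W}\{\reg_T(u)-R(u)\}\le0.
\]
Condition (iii) follows because $\Phi_0$ is $D$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For a state $Y=(X,S,\xi^0,\dots,\xi^{L-1})\in\R^{(L+2)d}$, define
\[
\pi_t(Y)=\exp\Big(-\frac1\theta\Phi_t\Big(S+\sum_j\xi^j\Big)\Big)\prod_j\nu(\xi^j),\qquad C=\frac{e^{M/\theta}}{|K|\,|B|}.
\]
Let $Y_t'$ be the state just after the redraw in round $t$, and let $Y_t$ be the state at the end of that round. We prove by induction that, for all Borel $\phi\ge0$,
\[
(a_t)\quad\E\big[e^{A_{t-1}/\theta}\phi(Y'_t)\big]\le C\int\phi\,\pi_{t-1},
\qquad\qquad
(b_t)\quad\E\big[e^{A_t/\theta}\phi(Y_t)\big]\le C\int\phi\,\pi_t,
\]
where the integrals are against Lebesgue measure. The lemma is $(b_T)$ with $\phi(Y)=f(X,S)$.

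\emph{Proof of $(a_1)$.} All levels are redrawn in round $1$. So $Y_1'$ has density
\[
\frac{\mathbf 1\{X\in K,\ S\in B\}}{|K|\,|B|}\cdot\frac{\pi_0(Y)}{\E\,e^{-\Phi_0(S+\Xi)/\theta}}.
\]
By Jensen's inequality, the last denominator is at least $e^{-M/\theta}$ for $S\in B$. The density is therefore at most $C\pi_0$.

\emph{$(a_t)$ implies $(b_t)$.} We have $Y_t=\Psi_t(Y_t')$, where $\Psi_t$ applies the two updates
\[
X\leftarrow X+\omega_t\Big(S+\sum_j\xi^j\Big),\qquad\text{then}\qquad S\leftarrow S-h_t\Big(\frac X{t+1}\Big).
\]
Each update translates one block of coordinates by a Borel function of the others. By Tonelli's theorem and translation invariance, each preserves Lebesgue measure. Moreover, the definition of $A_t$ gives
\[
e^{(A_t-A_{t-1})/\theta}=\pi_t(\Psi_t(Y_t'))/\pi_{t-1}(Y_t').
\]
Applying $(a_t)$ to the function $((\phi\pi_t)\circ\Psi_t)/\pi_{t-1}$, we obtain
\[
\E\big[e^{A_t/\theta}\phi(Y_t)\big]\le C\int(\phi\pi_t)\circ\Psi_t=C\int\phi\,\pi_t.
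\]

\emph{$(b_t)$ implies $(a_{t+1})$.} Write $Y=(U,V)$, where $V$ consists of the levels redrawn in round $t+1$. Given the entire past, the new $V$ has density proportional to $\pi_t(U,\cdot)$. So the conditional expectation of $\phi(Y'_{t+1})$ is $\bar\phi(Y_t)$, where
\[
\bar\phi(U,V)=\frac{\int\phi(U,V')\,\pi_t(U,V')\,dV'}{\int\pi_t(U,V')\,dV'}.
\]
Integrating over $V$ first shows that $\int\bar\phi\,\pi_t=\int\phi\,\pi_t$. Since $A_t$ is determined by the past, $(b_t)$ applied to $\bar\phi$ gives $(a_{t+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
The first inequality is Jensen's. By (i) and $S_T=S_0-\sum_tg_t$,
\[
\reg_T(u)\le A_T+\ip{S_T}u+G\|u\|.
\]
With the dataset fixed, Lemma~\ref{lem:key} applies with $K=W$ and $h_t=\nabla\ell(\cdot,z_t)$, extended by zero outside $W$. We always have $X_T\in(T+1)W$ and $S_T\in(T+1)B$. Let $f(X,S)$ be $e^{\ip Su/\theta}$ times the indicator of this product set. By (ii), $\ip Su-\Phi_T(S+\Xi)\le R(u)-\ip\Xi u$. Hence
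\[
\E\,e^{(A_T+\ip{S_T}u)/\theta}\le(T+1)^{2d}\,e^{(M+R(u))/\theta}\,\big(\E_\nu e^{-\ip\xi u/\theta}\big)^L.
\]
Young's inequality gives $-\ip\xi u/\theta\le\|\xi\|_*^2/4\sigma^2+\sigma^2\|u\|^2/\theta^2$. By \eqref{eq:nu}, the last expectation is at most $2^{d/2}e^{\sigma^2\|u\|^2/\theta^2}$. Take logarithms and use $2\ln(T+1)+\frac L2\ln2\le\frac52L\ln2\le2L$.
\end{proof}

\section{Proofs for RDP (Section~\ref{sec:otb})}\label{app:rdp}

\subsection{Log-concave Tilts}

\begin{lemma}\label{lem:tilt}
Let $\Phi:\R^d\to\R$ be convex. For $c\in\R^d$, let $p_c$ be the probability density on $y=(y^0,\dots,y^k)\in\R^{(k+1)d}$ proportional to
\[
e^{-\Phi(y^0)/\theta}\,\nu(y^k-c)\prod_{j<k}\nu(y^j-y^{j+1}).
\]
Then $D_\alpha(p_c\|p_{c'})\le\alpha\kappa\|c-c'\|_*^2/2\sigma^2$ for all $\alpha>1$.
\end{lemma}

\begin{proof}
Write $p_c(y)=e^{-U(y)-\varphi(y^k-c)}/Q(c)$. Here $U$ is convex and does not depend on $c$, and $\varphi=\|\cdot\|_*^2/2\sigma^2$ is convex and $\beta$-smooth with $\beta=\kappa/\sigma^2$. Pr\'ekopa's theorem \cite{Pre} states that marginals of log-concave functions are log-concave. The numerator is jointly log-concave in $(y,c)$, so $Q$ is log-concave.

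Put $c''=\alpha c-(\alpha-1)c'$. Then $c=\frac1\alpha c''+\frac{\alpha-1}\alpha c'$ and $c''-c'=\alpha(c-c')$. A $\beta$-smooth function satisfies
\[
s\varphi(v)+(1-s)\varphi(v')\le\varphi(sv+(1-s)v')+\tfrac\beta2s(1-s)\|v-v'\|_*^2\qquad(0\le s\le1).
\]
Take $s=1/\alpha$, $v=y^k-c''$ and $v'=y^k-c'$, and multiply by $\alpha$:
\[
\alpha\varphi(y^k-c)-(\alpha-1)\varphi(y^k-c')\ge\varphi(y^k-c'')-\tfrac\beta2\alpha(\alpha-1)\|c-c'\|_*^2.
\]
It follows that
\[
\int p_c^\alpha\,p_{c'}^{1-\alpha}\le e^{\beta\alpha(\alpha-1)\|c-c'\|_*^2/2}\cdot\frac{Q(c'')\,Q(c')^{\alpha-1}}{Q(c)^\alpha}.
\]
The fraction is at most $1$ by log-concavity of $Q$.
\end{proof}

\subsection{Algorithm~\ref{alg} is RDP}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
We show that a larger transcript is private. It begins with $x_0$ and $y_1^L:=S_0$, which do not depend on the data. After the redraw in round $t$, it records
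\[
y_t^j=S_{t-1}+\sum_{i=j}^{L-1}\xi^i,\qquad j=0,\dots,k_t.
\]
Since $q_t=y_t^0$, the transcript through round $t$ determines $x_0,\dots,x_t$.

Fix $t$, and put $k=k_t$ and $c_t=S_{t-1}+\sum_{i>k}\xi^i$. The substitution $\xi^k=y_t^k-c_t$, $\xi^j=y_t^j-y_t^{j+1}$ for $j<k$ has unit Jacobian. So, given the past, $(y_t^0,\dots,y_t^k)$ has the density $p_{c_t}$ of Lemma~\ref{lem:tilt} with $\Phi=\Phi_{t-1}$.

We have $c_1=S_0$. For $t\ge2$, we have $0<t-1<2^L$, so $2^k$ is the largest power of two dividing $t-1$. Let $t'=t-2^k$. Then $2^{k+1}$ divides $t'-1$, so $y_{t'}^{k+1}$ is in the transcript. (If $k=L-1$, then $t'=1$.) No level above $k$ is redrawn in rounds $t'+1,\dots,t$. Therefore
\begin{equation}\label{eq:center}
c_t=y_{t'}^{k+1}-\sum_{s\in I_t}\nabla\ell(x_s,z_s),\qquad I_t=\{t-2^k,\dots,t-1\}.
\end{equation}
Thus $c_t$ is a function of the dataset and the earlier transcript, and $p_{c_t}$ is also the conditional law given that transcript alone.

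Take datasets that differ only at position $s$, and fix the earlier transcript. By \eqref{eq:center}, the two values of $c_t$ agree unless $s\in I_t$, and then they differ by at most $2G$ in dual norm. Intervals $I_t$ with the same $k_t$ are disjoint, so $s$ lies in at most $L$ intervals. Lemma~\ref{lem:tilt} and composition bound the divergence by $L\alpha\kappa(2G)^2/2\sigma^2=\alpha\rho^2/2$.
\end{proof}

\section{Proofs for the Euclidean Case (Section~\ref{sec:euclid})}\label{app:euclid}

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
The position $X_N$ is no longer bounded, so we first bound its mean norm. A crude bound is enough, since it enters through a logarithm.

\textbf{Step 1.} Let $\mathcal H=\|S+\sum_j\xi^j\|^2+L\sum_j\|\xi^j\|^2$. Initially $\mathcal H\le G^2\le\Gamma^2$. A redraw samples at most $Ld$ coordinates from the Gaussian density proportional to $e^{-\mathcal H/2L\sigma^2}$. The conditional mean of the new $\mathcal H$ is thus at most its minimum over those coordinates plus $dL^2\sigma^2\le\Gamma^2$. So a redraw increases $(\E\mathcal H)^{1/2}$ by at most $\Gamma$.

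By Minkowski's inequality, a gradient step increases $(\E\mathcal H)^{1/2}$ by at most $(\E\|g_t\|^2)^{1/2}\le(G^2+\E\|\zeta_t\|^2)^{1/2}\le\Gamma$. Hence $(\E\|q_t\|^2)^{1/2}\le2t\Gamma$, and
\[
\E\|X_N\|\le\eta\Gamma+\eta\sum_{t=1}^N2t\Gamma\le\eta\Gamma(N+1)^2=:s.
\]
These bounds also show that $A_N$ and the regret are integrable.

Let $K$ be the ball of radius $\eta\Gamma$, and let $p$ be the probability density proportional to $e^{-d\|X\|/s}$. Its normalizing constant is $d!\,(s/d)^d$ times the volume of the unit ball. This is at most $(N+1)^{2d}|K|$. Thus
\begin{equation}\label{eq:ent}
\E\ln\frac1{|K|\,p(X_N)}\le d+2d\ln(N+1).
\end{equation}

\textbf{Step 2.} Condition on all $f_t$ and $\zeta_t$. Then $S_N$ lies in the fixed set $B'=(N+1)B-\sum_t\zeta_t$. Apply Lemma~\ref{lem:key} with $h_t=\nabla f_t+\zeta_t$ and the test function $p(X)\,e^{\ip Su/\theta}\,\mathbf 1\{S\in B'\}$. We have
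\[
\ip Su-\tfrac\eta2\|S+\Xi\|^2\le\frac{\|u\|^2}{2\eta}-\ip\Xi u,\qquad
\theta\ln\E\,e^{-\ip\Xi u/\theta}=\frac{L\sigma^2\|u\|^2}{2\theta}=\frac{\|u\|^2}{2\eta}.
\]
Therefore
\[
\E\big[e^{(A_N+\ip{S_N}u)/\theta}\,|K|\,p(X_N)\big]\le(N+1)^d\,e^{(M+\|u\|^2/\eta)/\theta},
\]
where $M=\frac\eta2(G^2+dL\sigma^2)$. The right side is deterministic, so we may remove the conditioning. Jensen's inequality and \eqref{eq:ent} give
\[
\E[A_N+\ip{S_N}u]\le M+\frac{\|u\|^2}\eta+\theta d\,(1+3\ln(N+1)).
\]

\textbf{Step 3.} For the quadratic potential, $\reg_N(u)=A_N+\frac\eta2\sum_t\|g_t\|^2+\ip{S_N-S_0}u$. Using $\E S_0=0$ and $\frac32+3\ln(N+1)\le4\Lambda$, we get
\[
\E\,\reg_N(u)\le\frac{\|u\|^2}\eta+4\eta\Gamma^2.
\]
The conditional mean of $g_t$ given everything up to the choice of $x_t$ is a subgradient of $F$ at $x_t$. Also,
\[
F(x_0)-F(u)\le G\eta\Gamma+G\|u\|\le\frac{\|u\|^2}\eta+2\eta\Gamma^2.
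\]
Taking expectations in Lemma~\ref{lem:anytime} completes the proof.
\end{proof}

\section{Proofs for the Multi-pass Case (Section~\ref{sec:multi})}\label{app:multi}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Translate so that $y=0$, and set
\[
L=\log_2n,\quad P=2^{10}L^3,\quad N=Pn,\quad\tau^2=\frac{32PG^2}{\rho^2},\quad\sigma^2=L\tau^2,\quad\eta=\frac4{aN}.
\]
Draw $N$ indices independently and uniformly from $\{1,\dots,n\}$, and divide them into $P$ consecutive passes of length $n$. Let $m_{i,e}$ count the occurrences of index $i$ in pass $e$. Call the draw \emph{balanced} if $\sum_em_{i,e}^2\le4P$ for every $i$.

If the draw is not balanced, return $0$. Otherwise run the procedure of Lemma~\ref{lem:euclid} on the sampled functions, with $\zeta_t\sim\N(0,\tau^2I)$ when $n$ divides $t$ and $\zeta_t=0$ otherwise. Return $x_N$. This takes $N$ subgradients and, by \eqref{eq:closed}, $O(dN)$ further operations.

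\textbf{Balance.} Each $m_{i,e}$ is $\mathrm{Binomial}(n,1/n)$. So $\E m_{i,e}^2\le2$ and $\Pr[m_{i,e}>b]\le1/(b+1)!\le2^{-b}$. Take $b=16L$. Since $Pn\le2^{14L}$, some count exceeds $b$ with probability at most $n^{-2}$.

For fixed $i$, the variables $\min(m_{i,e},b)^2/b^2$ are independent and lie in $[0,1]$. Their sum has mean at most $2P/b^2=8L$. By the Chernoff bound, it exceeds $4P/b^2$ with probability at most $e^{-8L/3}\le n^{-3}$. A union bound shows that the draw is unbalanced with probability at most $2n^{-2}\le1/n$.

\textbf{Privacy.} The indices do not depend on the data, so fix a balanced draw. Use the transcript from the proof of Theorem~\ref{thm:priv}, and also record $y^L_{en+1}:=S_{en}$ at the end of each pass $e$. All levels are redrawn at the start of a pass. Hence the analysis leading to \eqref{eq:center} applies within each pass. The intervals $I_t$ that occur contain no multiple of $n$, so they involve no nonzero $\zeta_s$.

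Now change the $i$-th function. Given the earlier transcript, $S_{en}$ is Gaussian with covariance $\tau^2I$, and its mean changes by at most $2Gm_{i,e}$. This contributes at most $2\alpha G^2m_{i,e}^2/\tau^2$ to the divergence. By Lemma~\ref{lem:tilt}, a redraw whose interval contains $m$ occurrences of $i$ contributes at most $2\alpha G^2m^2/\sigma^2$. The intervals of each level are disjoint, so the redraws of pass $e$ contribute at most $2\alpha G^2Lm_{i,e}^2/\sigma^2$ in all. The total divergence is at most
\[
\frac{4\alpha G^2}{\tau^2}\sum_em_{i,e}^2\le\frac{16\alpha PG^2}{\tau^2}=\frac{\alpha\rho^2}2.
\]

\textbf{Convergence.} We have $L\le\Lambda\le15L$, so $L^2\Lambda\le P$. It follows that
\[
\Gamma^2=NG^2+Pd\tau^2+dL^2\Lambda\tau^2\le NG^2+2Pd\tau^2\le64G^2N^2r_n^2.
\]
Consider the run that skips the balance test. Its sampled functions are i.i.d.\ with mean $F$. By Lemma~\ref{lem:euclid}, its expected gap is at most
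\[
\frac{2\|u\|^2}{\eta N}+\frac{6\eta\Gamma^2}N=\frac a2\|u\|^2+O(G^2r_n^2/a).
\]
Gaps are nonnegative because $u$ is a minimizer. Returning $0$ on unbalanced draws therefore adds at most $G\|u\|/n\le\frac a2\|u\|^2+G^2/2an^2$ to the expected gap. This proves the lemma.
\end{proof}

\end{document}
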